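# Controllable Finite-level Quantum Systems with Decay Couplings Are Perfect Memories

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Heisenberg-picture model of an $n$-level quantum system driven by boson fields is bilinear, and its controllability has been defined, by analogy with linear systems, as a Kalman rank condition. We determine the physical meaning of this condition for a large class of couplings. Call the system a perfect memory if its state can be exchanged, to any accuracy, with an arbitrary $n$-level state carried by the fields. There is no feedback, and the only control is the choice of a possibly nonclassical state for all the input fields. We prove that, for every Hamiltonian, controllability is equivalent to being a perfect memory, provided that the coupling has no unital part in a Lie-algebraic sense. This covers all decay (simultaneously strictly triangular) couplings, and it requires neither a pure stationary state nor a conserved excitation number. For arbitrary couplings we give a necessary and sufficient bilinear rank test. If the coupling operators and their adjoints generate the full matrix algebra, we also prove that the system is a cascade of perfect memories and unital systems.

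## 1 Introduction

A node of a quantum network exchanges information with other nodes through travelling fields. It is therefore important to know which systems can be loaded with an arbitrary quantum state through their input fields alone. For passive linear systems the answer is given by the Kalman decomposition [1]. Controllability, observability and Hurwitz stability coincide [2, 3], and a system with these properties absorbs suitably shaped pulses perfectly [4].

A finite-level system obeys a bilinear input-output model [5]. Zhang and Petersen [6] defined its controllability as that of a constant matrix pair $(A,B)$, and used this notion to decompose two-level systems. Gu, Zhang and Petersen [7] recently studied decoherence-free subsystems, non-demolition variables and back-action evasion for $n$ levels. These works do not ask whether the input of a controllable system can actually steer it.

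That question has been studied for repeated interactions. There, in the presence of faithful stationary states, preparability of all states is equivalent to asymptotic completeness, which is in turn an ergodic property of an extended transition operator [8–11]. The usual way to verify it is to find a pure state to which the system relaxes, and then to reverse the emission process [9, 11, 12]. A typical Hamiltonian admits no such state. Other reachability criteria assume fast control of the whole unitary group [13], which the input fields need not provide.

In this paper the Hamiltonian is arbitrary and fixed, the scattering matrix is the identity, and all field channels are accessible. We prove three results.

1. The system is a perfect memory if and only if the constant drift vector $A_0$ of its model is cyclic for the system matrices (Theorem 3.1). The proof adapts the method of [10, 11].
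2. If the coupling has no unital part (Definition 5.1), then controllability in the sense of [6] is equivalent to being a perfect memory (Theorem 5.1). This is the main result. It applies to all decay couplings, and it yields a complete answer for $n\le3$.
3. Under an irreducibility condition, which holds whenever the coupling operators and their adjoints generate the full matrix algebra, the system is a cascade of perfect memories and unital systems (Theorem 5.2).

To prove the main result, we use the symmetries of the reachable subspace to replace the generator by one that conserves excitations. A trace identity then produces a conserved observable inside any obstruction to reachability.

Section 2 contains two algebraic lemmas, and Section 3 presents the model and the rank test. Excitation-conserving generators are treated in Section 4 and general systems in Section 5. Section 6 gives examples and Section 7 concludes.

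*Notation.* $\imath=\sqrt{-1}$, and $Y^*$ is the adjoint of $Y$. $M_n$ is the algebra of complex $n\times n$ matrices, and $\mathfrak{sl}_n$ is its traceless part. Orthogonality in $M_n$, and the adjoint $^\dagger$ of a map on $M_n$, refer to the inner product $\mathrm{tr}(Y^*Z)$. We write $\mathrm{ad}_xY=[x,Y]$ and $\{x,Y\}=xY+Yx$. A subspace is self-adjoint if it is closed under $*$.

## 2 Skew-symmetric tensors over a Lie algebra

We use standard facts on Lie algebras from [14]. A self-adjoint complex Lie algebra $\mathfrak k\subset\mathfrak{sl}_n$ is the direct sum of its center and of self-adjoint simple ideals. Let $\Lambda^2\mathfrak k$ be the span of the tensors $x\wedge y=x\otimes y-y\otimes x$, and put $(x\otimes y)^*=y^*\otimes x^*$. For $c\in\mathfrak k\otimes\mathfrak k$, define a map $\mathcal D_c$ on $M_n$, linear in $c$, by
$$\mathcal D_{x\otimes y}(Y)=xYy-\tfrac12\{xy,Y\}.$$
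Symmetric tensors contribute only double commutators:
$$\mathcal D_{x\otimes y+y\otimes x}=-\tfrac12(\mathrm{ad}_x\mathrm{ad}_y+\mathrm{ad}_y\mathrm{ad}_x).\tag{2.1}$$

Now let $\mathfrak k$ be semisimple, with Killing form $(\cdot,\cdot)$ and a basis $t_a$ that is orthonormal for this form. Fix a self-adjoint Cartan subalgebra $\mathfrak t$, positive roots, and root vectors with $e_{-\alpha}=e_\alpha^*$ and $(e_\alpha,e_{-\alpha})=1$. The Casimir element $\Omega=\sum_at_a^2$ acts on $\mathfrak k$ as the identity. Define the equivariant maps
$$\beta(x\wedge y)=[x,y],\qquad \delta(z)=\sum_at_a\otimes[z,t_a]\in\Lambda^2\mathfrak k .$$
For $h\in\mathfrak t$ we have
$$\delta(h)=\sum_{\alpha>0}\alpha(h)\,e_{-\alpha}\wedge e_\alpha.\tag{2.2}$$
The next two lemmas are special cases of results of Kostant [15].

**Lemma 2.1.** *$\Omega r=2r+2\delta(\beta r)$ for all $r\in\Lambda^2\mathfrak k$.*

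**Proof.** We have $\Omega(x\wedge y)=2x\wedge y+2\sum_a[t_a,x]\wedge[t_a,y]$. By invariance and the Jacobi identity, the pairing of the last sum with $u\otimes v$ is
$$([x,u],[y,v])-([y,u],[x,v])=([[x,y],u],v).$$
This is also the pairing of $\delta([x,y])$ with $u\otimes v$. ∎

**Lemma 2.2.** *The irreducible summands of $\Lambda^2\mathfrak k$ are pairwise inequivalent, and each contains a nonzero vector of weight zero.*

**Proof.** For distinct simple ideals, $\mathfrak s\wedge\mathfrak s'$ is irreducible, and exactly these two ideals act on it nontrivially. Consider $\Lambda^2\mathfrak s$, and let $\alpha_0$ be the highest root of $\mathfrak s$. The multiplicity of the highest weight $\alpha_0+\lambda$ in $\mathfrak s\otimes\mathfrak s$ is at most the dimension of the $\lambda$-weight space of $\mathfrak s$. It is therefore at most one when $\lambda\ne0$.

By Lemma 2.1, a summand on which $\Omega\neq2$ lies in $\delta(\mathfrak s)$. So the adjoint module occurs once in $\Lambda^2\mathfrak s$, and the trivial module does not occur. Finally, all highest weights lie in the root lattice, so zero is a weight of every summand. ∎

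## 3 An input-output model of finite-level systems

Let $n\geq2$. As in [6, 7], the Hamiltonian $H=H^*$ and the coupling operators $L_1,\dots,L_m$ are traceless elements of $M_n$. The joint evolution of the system and the fields is the unitary solution [16] of
$$dU_t=\Big(\sum_k(L_k\,da_k^*-L_k^*\,da_k)-\big(\imath H+\tfrac12\sum_kL_k^*L_k\big)dt\Big)U_t,\qquad U_0=I,$$
where the $a_k$ are annihilation processes. It acts on $\mathbb C^n\otimes\mathcal F_t$, where $\mathcal F_t$ is the Fock space over $L^2([0,t];\mathbb C^m)$. Put $j_t(Y)=U_t^*(Y\otimes I)U_t$ and
$$\mathcal A=\imath\,\mathrm{ad}_H+\sum_k\mathcal D_{L_k^*\otimes L_k},\qquad \mu=\mathcal A^\dagger(I)=\sum_k[L_k,L_k^*].$$
The system is *unital* if $\mu=0$.

Let $X$ be the column formed by an orthonormal basis of the traceless Hermitian matrices, and let $s=n^2-1$. In terms of the field quadratures $W_j$, it evolves by
$$dX=(A_0+AX)\,dt+\sum_{j=1}^{2m}B_jX\,dW_j.\tag{3.1}$$
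The real coefficients are determined by
$$\mathcal A(X)=A_0+AX,\qquad \tfrac12[X,L_k-L_k^*]=B_{2k-1}X,\qquad -\tfrac\imath2[X,L_k+L_k^*]=B_{2k}X .$$
In particular $A_0=\mathrm{tr}(\mu X)/n$. Let $B=[B_1\ \cdots\ B_{2m}]$.

**Definition 3.1** (cf. [6]). The system is *controllable* if $[B\ \ AB\ \cdots\ A^{s-1}B]$ has rank $s$.

**Definition 3.2.** The system is a *perfect memory* if for every $\varepsilon>0$ there are a time $T$ and isometries $V_{\rm in},V_{\rm out}:\mathbb C^n\to\mathcal F_T$ such that
$$\|U_T(\psi\otimes V_{\rm in}\phi)-\phi\otimes V_{\rm out}\psi\|\le\varepsilon\tag{3.2}$$
for all unit vectors $\psi,\phi\in\mathbb C^n$.

Thus $\phi$ is written into the system while its previous state $\psi$ is read out. Neither state has to be known, and by linearity both may be entangled with other systems. The term refers to writing and reading only, and says nothing about storage time.

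Call a subspace $E\subset M_n$ *invariant* if it is preserved by $\mathcal A$ and by all $\mathrm{ad}_{L_k}$ and $\mathrm{ad}_{L_k^*}$. Let $\mathcal R\subset\mathbb R^s$ be the smallest subspace that contains $A_0$ and is preserved by $A$ and all $B_j$. This is the reachable subspace of bilinear systems theory [17]. Directly from the definitions,
$$E_*=\{x^\top X:\ x\in\mathbb C^s,\ x^\top\mathcal R=0\}$$
is the largest invariant subspace of $\mathfrak{sl}_n$. It is self-adjoint.

The following lemma is a form of the known description of the decoherence-free algebra [18].

**Lemma 3.1.** *The system is controllable if and only if only scalars commute with $H$ and all $L_k,L_k^*$. Equivalently, these matrices generate $M_n$.*

**Proof.** On matrices that commute with all $L_k,L_k^*$ we have $\mathcal A=\imath\,\mathrm{ad}_H$. Hence the left null space of the controllability matrix corresponds to the largest $\mathrm{ad}_H$-invariant space of traceless matrices commuting with all $L_k,L_k^*$. This space is nonzero if the commutant is nontrivial.

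Conversely, suppose that the commutant is trivial and that this space is nonzero. It then contains some $Y\neq0$ with $[H,Y]=\omega Y$ and $\omega$ real. The matrix $Y^*Y$ lies in the commutant, so $Y$ is invertible. Taking the trace of $Y^{-1}HY=H+\omega I$ gives $\omega=0$. So $Y$ is a traceless scalar, a contradiction. ∎

A *cascade* [19] of stages $(H^j,L^j)$, acting on different tensor factors, is the system
$$L_k=\sum_jL_k^j,\qquad H=\sum_jH^j+\frac1{2\imath}\sum_{j<l}\sum_k\big(L_k^{l*}L_k^j-L_k^{j*}L_k^l\big).\tag{3.3}$$

**Lemma 3.2.** *If $E$ is invariant for one stage of a cascade, then $M\otimes E\otimes I$ is invariant for the cascade. Here $M$ is the full matrix algebra of the earlier stages, and $I$ acts on the later ones. In particular, $E_*\ne0$ if some stage of dimension at least two is unital.*

**Proof.** By expansion of (3.3), $\mathcal A$ is the sum of the generators of the stages and of the maps $Y\mapsto L_k^{j*}[Y,L_k^l]+[L_k^{l*},Y]L_k^j$ with $j<l$. Each of these preserves the stated subspace, as do $\mathrm{ad}_{L_k}$ and $\mathrm{ad}_{L_k^*}$. For a unital stage, the traceless matrices form an invariant subspace. ∎

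**Theorem 3.1.** *For arbitrary $H$ and $L_k$, the following are equivalent.*

*(i) The system is a perfect memory.*

*(ii) Every pure state is a limit of states reached from $I/n$ by suitable input states.*

*(iii) The states reached from $I/n$ by piecewise constant coherent inputs span $M_n$.*

*(iv) $\mathcal R=\mathbb R^s$, that is, $E_*=0$.*

*If they hold, then the system is controllable, and (3.2) can be achieved with $T=O(\log(1/\varepsilon))$.*

Appendix A contains the proof. The next two sections determine when controllability implies (iv).

## 4 A special case: excitation-conserving generators

Throughout this section $\mathfrak k\subset\mathfrak{sl}_n$ is self-adjoint and semisimple, $H_0$ is a Hermitian matrix commuting with $\mathfrak t$, and $\mathfrak k$ and $H_0$ generate $M_n$. Let
$$r=\tfrac12\sum_{\alpha>0}\gamma_\alpha\,e_{-\alpha}\wedge e_\alpha+r_{\mathfrak t},\qquad\gamma_\alpha>0,\quad r_{\mathfrak t}\in\Lambda^2\mathfrak t.\tag{4.1}$$
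Let $E\subset M_n$ be a nonzero subspace preserved by $\mathrm{ad}\,\mathfrak k$ and by $\imath\,\mathrm{ad}_{H_0}+\mathcal D_r$. We shall show that $I\in E$.

Write $E=E_0\oplus E_1$, where $E_0$ is the zero weight space and $E_1$ is the sum of the other weight spaces. Choose a Hermitian $\theta\in\mathfrak t$ with $\alpha(\theta)>0$ for $\alpha>0$, such that no nonzero weight of $M_n$ vanishes at $\theta$. Put
$$g=e^\theta,\qquad\Gamma(Y)=g^{-1}Yg,\qquad\nu_\alpha=(e^{\alpha(\theta)}-1)^{-1}.$$
Then $\Gamma$ is the identity on $E_0$, and $I-\Gamma$ is invertible on $E_1$. Define
$$c=\sum_{\alpha>0}\gamma_\alpha\big((1+\nu_\alpha)\,e_{-\alpha}\otimes e_\alpha+\nu_\alpha\,e_\alpha\otimes e_{-\alpha}\big)+r_{\mathfrak t},\qquad \mathcal N=\imath\,\mathrm{ad}_{H_0}+\mathcal D_c .$$
Physically, we have added thermal noise with occupation numbers $\nu_\alpha$. Since $c-r$ is symmetric, $\mathcal N$ preserves $E$ by (2.1). It commutes with $\mathrm{ad}\,\mathfrak t$, so it also preserves $E_0$.

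**Lemma 4.1.** *If $Y\in E_0$ and $\mathcal NY=0$, then $Y$ is a scalar.*

**Proof.** We use Frigerio's argument [20]. Let $\mathcal N_0=\mathcal N-\mathcal D_{r_{\mathfrak t}}$. This is a Lindblad generator in which each root vector $e_\alpha$, positive or negative, occurs as a jump operator with some rate $k_\alpha>0$. Since $Y$ commutes with $\mathfrak t$, we have $\mathcal D_{r_{\mathfrak t}}Y=0$ and hence $\mathcal N_0Y=0$.

The relations $e_\alpha g=e^{-\alpha(\theta)}ge_\alpha$ and $\nu_\alpha=e^{-\alpha(\theta)}(1+\nu_\alpha)$ give $\mathcal N_0^\dagger g=0$. Therefore
$$0=\mathrm{tr}\big(g\,\mathcal N_0(Y^*Y)\big)=\sum_\alpha k_\alpha\,\mathrm{tr}\big(g\,[Y,e_\alpha]^*[Y,e_\alpha]\big).$$
Since $g>0$, the matrix $Y$ commutes with $\mathfrak k$. Then $\mathcal N_0Y=0$ gives $[H_0,Y]=0$, so $Y$ is a scalar. ∎

It remains to prove that $\mathcal N$ is singular on $E_0$. For this we use a formal version of the product rule for iterated quantum Itô integrals [21]. Its coproduct has the same form as that of Drinfeld's Yangian [22].

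Let $z_1,\dots,z_d$ be a basis of $\mathfrak k$ consisting of the root vectors and a basis of $\mathfrak t$, and write $c=\sum c_{ab}\,z_a\otimes z_b$. Let $\mathbb F$ be the free algebra on letters $x_1,\dots,x_d$ of degree one and a letter $x_0$ of degree two. Define a degree-preserving homomorphism $\Delta:\mathbb F\to\mathbb F\otimes\mathbb F$ by
$$\Delta x_a=x_a\otimes1+1\otimes x_a\quad(a\ge1),\qquad\Delta x_0=x_0\otimes1+1\otimes x_0-\sum_{a,b}c_{ab}\,x_a\otimes x_b .$$
We write $\Delta w=\sum w'\otimes w''$. The identity $(\Delta\otimes\mathrm{id})\Delta=(\mathrm{id}\otimes\Delta)\Delta$ holds on the letters, and hence on $\mathbb F$. So the convolution
$$(F*F')(w)=\sum F(w')F'(w'')$$
of matrix-valued linear functions on $\mathbb F$ is associative. Its unit $\mathbf 1$ is the identity on the empty word and zero on all other words. A function whose value on the empty word is invertible has a convolution inverse, obtained by recursion on the degree.

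Define a homomorphism $\pi:\mathbb F\to M_n$ and an anti-homomorphism $\Xi:\mathbb F\to\mathrm{End}(E)$ by
$$\pi(x_a)=z_a,\qquad\pi(x_0)=G:=-\imath H_0-\tfrac12\sum c_{ab}z_az_b,$$
$$\Xi(x_a)Y=[Y,z_a],\qquad\Xi(x_0)=\mathcal N .$$
Let $f(w)$ be the linear functional $Y\mapsto\mathrm{tr}(Y\pi(w)g)$ on $E$.

**Lemma 4.2.** *$f\ne0$ and $f=f*(\Gamma\Xi)$.*

**Proof.** The image of $\pi$ contains $\mathfrak k$ and $H_0$, so it is $M_n$. Since $E\neq0$ and $g$ is invertible, $f\ne0$. Next we claim that
$$Y\pi(w)=\sum\pi(w')\,\big(\Xi(w'')Y\big),\qquad Y\in E.\tag{4.2}$$
For the letters this reads
$$Yz_a=z_aY+[Y,z_a],\qquad YG=GY+\mathcal NY-\sum c_{ab}\,z_a[Y,z_b],$$
and both identities follow by expansion. If (4.2) holds for $w_1$ and $w_2$, applying it twice proves it for $w_1w_2$. Now multiply (4.2) by $g$, take the trace, and use $\mathrm{tr}(\pi(w')Zg)=\mathrm{tr}(\Gamma(Z)\pi(w')g)$. ∎

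**Lemma 4.3.** *$\mathcal N$ has a nonzero null vector in $E_0$.*

**Proof.** Let $M=\mathbf 1-\Gamma\Xi$, with blocks $M_{ij}$ mapping $E_j$ to $E_i$, and write $f=(f_0,f_1)$. By Lemma 4.2, $f*M=0$. On the empty word $M_{11}$ equals $I-\Gamma$, so $M_{11}$ is invertible. Elimination gives
$$f_1=-f_0*M_{01}*M_{11}^{-1},\qquad f_0*S=0,\qquad S:=M_{00}-M_{01}*M_{11}^{-1}*M_{10}.$$
In particular $f_0\ne0$.

We compute $S$ on words of degree at most two. The blocks $M_{00},M_{01},M_{10}$ vanish on the empty word, and $M_{00}(x_a)=0$ for $a\ge1$. So $S$ vanishes in degrees zero and one. Put
$$F_{ab}=M_{01}(x_a)(I-\Gamma)^{-1}M_{10}(x_b).$$
In degree two we then have
$$S(x_ax_b)=M_{00}(x_ax_b)-F_{ab}-F_{ba},\qquad S(x_0)=-\mathcal N+\sum c_{ab}F_{ab}.$$

By comparing weights, $F_{ab}$ and $M_{00}(x_ax_b)$ vanish unless $z_a$ and $z_b$ are opposite root vectors. Label such letters by their roots. For $\alpha>0$, the maps $\mathrm{ad}_{e_\alpha}\mathrm{ad}_{e_{-\alpha}}$ and $\mathrm{ad}_{e_{-\alpha}}\mathrm{ad}_{e_\alpha}$ have the same restriction $Q_\alpha$ to $E_0$. The map $\Gamma(I-\Gamma)^{-1}$ equals $\nu_\alpha$ on the weight $\alpha$, and $-(1+\nu_\alpha)$ on the weight $-\alpha$. Hence
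$$M_{00}(x_{\pm\alpha}x_{\mp\alpha})=-Q_\alpha,\qquad F_{-\alpha,\alpha}=\nu_\alpha Q_\alpha,\qquad F_{\alpha,-\alpha}=-(1+\nu_\alpha)Q_\alpha .$$
Since $c_{-\alpha,\alpha}=\gamma_\alpha(1+\nu_\alpha)$ and $c_{\alpha,-\alpha}=\gamma_\alpha\nu_\alpha$, all the terms in $Q_\alpha$ cancel:
$$S(x_ax_b)=0,\qquad S(x_0)=-\mathcal N|_{E_0}.\tag{4.3}$$

Among the words of least degree on which $f_0$ is nonzero, choose a word $v$ whose initial run of letters $x_0$ is longest. Let $\ell\geq0$ be the length of this run. By minimality of the degree and (4.3),
$$0=(f_0*S)(x_0v)=-\sum_{v'}f_0(v')\,\mathcal N|_{E_0},$$
where $v'$ runs over the results of deleting one occurrence of $x_0$ from $x_0v$. The $\ell+1$ deletions in the initial run give $v$. Any other deletion gives a word of the same degree as $v$ with a longer initial run, and $f_0$ vanishes on it. Thus $f_0(v)\,\mathcal N|_{E_0}=0$, and $\mathcal N|_{E_0}$ is singular. ∎

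Lemmas 4.1 and 4.3 together prove the following.

**Theorem 4.1.** *Let $\mathfrak k$, $H_0$ and $r$ be as at the start of this section. Then every nonzero subspace of $M_n$ preserved by $\mathrm{ad}\,\mathfrak k$ and $\imath\,\mathrm{ad}_{H_0}+\mathcal D_r$ contains $I$.*

## 5 The general case

We return to an arbitrary system. Its *symmetry algebra* is
$$\mathfrak k=\{x\in\mathfrak{sl}_n:\ [x,E_*]\subset E_*\}.$$
This self-adjoint Lie algebra contains every $L_k$, and it can be computed by linear algebra.

Let $\mathfrak r$ be the space of those $r\in\Lambda^2\mathfrak k$ for which $\imath\,\mathrm{ad}_{H'}+\mathcal D_r$ preserves $E_*$ for some $H'\in\mathfrak{sl}_n$. Such an $H'$ is unique modulo $\mathfrak k$. Let $H_r$ be the choice orthogonal to $\mathfrak k$. Finally, put $r_0=\frac12\sum_kL_k^*\wedge L_k$, and let $\mathfrak k'$ be the ideal of $\mathfrak k$ generated by $\mu$.

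**Lemma 5.1.** *Suppose that the system is controllable.*

*(a) $\mathfrak r$ is a $\mathfrak k$-submodule closed under $*$. The map $r\mapsto H_r$ is linear and equivariant, and $H_{r^*}=H_r^*$.*

*(b) $r_0\in\mathfrak r$ and $H-H_{r_0}\in\mathfrak k$.*

*(c) $\mathfrak k$ is semisimple, and $\delta(\mathfrak k')\subset\mathfrak r$.*

**Proof.** For $x\in\mathfrak k$, the commutator of $\mathrm{ad}_x$ with $\imath\,\mathrm{ad}_{H'}+\mathcal D_r$ is $\imath\,\mathrm{ad}_{[x,H']}+\mathcal D_{x\cdot r}$. Conjugating by $Y\mapsto Y^*$ replaces $(H',r)$ by $(H'^*,r^*)$. Both operations keep $H'$ orthogonal to $\mathfrak k$, which proves (a). Part (b) follows from (2.1), because $r_0$ is the skew-symmetric part of $\sum_kL_k^*\otimes L_k$.

A central element of $\mathfrak k$ annihilates $r_0$. By (a) it commutes with $H_{r_0}$, and by (b) with $H$. It is therefore zero by Lemma 3.1, so $\mathfrak k$ is semisimple. Since $\beta(r_0)=-\mu/2$, Lemma 2.1 gives $\delta(\mu)\in\mathfrak r$. Equivariance of $\delta$ completes the proof. ∎

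**Definition 5.1.** The coupling has a *unital part* if it can be written as $L_k=L_k'+L_k''$ with the following properties. The $L_k'$ and the $L_k''$ lie in two commuting self-adjoint semisimple Lie subalgebras of $\mathfrak{sl}_n$, the first of which may be zero. The $L_k''$ are not all zero, and $\sum_k[L_k'',L_k''^*]=0$.

This definition does not involve $H$. We can now prove the main result.

**Theorem 5.1.** *Suppose that the coupling has no unital part. Then, for every Hamiltonian, the system is a perfect memory if and only if it is controllable.*

**Proof.** Necessity is part of Theorem 3.1. Suppose that the system is controllable. Write $\mathfrak k=\mathfrak k'\oplus\mathfrak k''$, where $\mathfrak k''$ is the complementary ideal, and split $L_k=L_k'+L_k''$ accordingly. The sum $\sum_k[L_k'',L_k''^*]$ is the component of $\mu$ in $\mathfrak k''$, which is zero. By hypothesis, all the $L_k''$ vanish.

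It follows that $\mathfrak k''$ commutes with all $L_k,L_k^*$, and hence with $H_{r_0}$. Write $H=H_{r_0}+x'+x''$ with $x'\in\mathfrak k'$ and $x''\in\mathfrak k''$. Then $x''$ commutes with $H$, so $x''=0$ by Lemma 3.1. Now all of $\mathfrak k''$ commutes with $H$, so $\mathfrak k''=0$. By Lemma 5.1(c), $\delta(\mathfrak k)\subset\mathfrak r$.

Consider the zero weight space of $\mathfrak r$. By Lemma 2.2, its elements outside a finite union of proper subspaces have a nonzero component in every irreducible summand of $\mathfrak r$. The summands are inequivalent, so each such element generates $\mathfrak r$.

The self-adjoint elements form a real form of this zero weight space. They include $\delta(h)$, where $h\in\mathfrak t$ is Hermitian and $\alpha(h)>0$ for all $\alpha>0$. We may therefore choose a self-adjoint generator $r$ of $\mathfrak r$, of weight zero and arbitrarily close to $\delta(h)$. By (2.2), it has the form (4.1).

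By Lemma 5.1(a), $H_0=H_r$ is Hermitian and commutes with $\mathfrak t$. The algebra generated by $\mathfrak k$ and $H_0$ contains $H_{r'}$ for every $r'\in\mathfrak r$. It therefore contains $H$, and so equals $M_n$. Theorem 4.1 now shows that $E_*$ is zero or contains $I$. As $E_*$ consists of traceless matrices, it is zero, and Theorem 3.1 applies. ∎

**Corollary 5.1.** *In each of the following cases, and for every Hamiltonian, the system is a perfect memory if and only if it is controllable.*

*(a) The coupling is a decay coupling: in some basis, all the $L_k$ are strictly upper triangular.*

*(b) $m=1$, and the equations $[L,Y]=\lambda Y$ and $[L^*,Y]=\bar\lambda Y$ have no common solution with $Y\neq0$ and $\lambda\ne0$.*

*(c) $\mu$ has $n$ distinct eigenvalues.*

*(d) $n\le3$ and $\mu\ne0$.*

**Proof.** Suppose that there is a unital part, with the $L_k''$ in the semisimple algebra $\mathfrak u$. The restrictions $T_k$ of $\mathrm{ad}_{L_k}$ to $\mathfrak u$ coincide with those of $\mathrm{ad}_{L_k''}$. They are not all zero, and $\sum_k[T_k,T_k^\dagger]=0$.

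(a) The last identity shows that the common kernel of the $T_k$ is annihilated by every $T_k^\dagger$. Its orthogonal complement in $\mathfrak u$ is therefore preserved by the $T_k$, and it is nonzero. All sufficiently long products of the $T_k$ vanish, so this complement contains a nonzero common null vector. This is a contradiction.

(b) The map $T_1$ is normal and nonzero, so one of its eigenvectors solves the excluded equations.

(c) The algebra $\mathfrak u$ commutes with $\mu$. It is therefore abelian, a contradiction.

(d) The semisimple algebra containing the $L_k'$ is nonzero, since it contains $\mu$. For $n\le3$ its commutant is abelian, and this commutant contains $\mathfrak u$. This is again a contradiction. ∎

**Corollary 5.2.** *A system with a decay coupling and any Hamiltonian is unitarily equivalent to one of the form*
$$H=\bigoplus_iH^{(i)}\otimes I_{m_i},\qquad L_k=\bigoplus_iL_k^{(i)}\otimes I_{m_i},$$
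*where every block $(H^{(i)},L^{(i)})$ of dimension at least two is a perfect memory.*

**Proof.** Decompose $\mathbb C^n$ into irreducible subspaces for the algebra generated by $H,L_k,L_k^*$. On each of them the $L_k$ generate a nilpotent algebra, so they form a decay coupling. The trace of $H^{(i)}$ contributes only a phase. Apply Lemma 3.1 and Corollary 5.1(a). ∎

When a unital part is present, the answer can depend on $H$. The next theorem describes this dependence under an additional hypothesis.

**Theorem 5.2.** *Suppose that the system is controllable and that its symmetry algebra $\mathfrak k$ acts irreducibly on $\mathbb C^n$. Both conditions hold, for every $H$, if the $L_k$ and $L_k^*$ generate $M_n$.*

*Then the system is unitarily equivalent to a cascade (3.3) in which every stage has dimension at least two and is either a perfect memory or unital. The stages are obtained by grouping the tensor factors on which the simple ideals of $\mathfrak k$ act. The system is a perfect memory if and only if none of these stages is unital.*

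Appendix B contains the proof.

**Remark 5.1.**

1. A unital system has $\mathcal R=0$. So for $n\le3$ the perfect memories are exactly the controllable systems with $A_0\ne0$. Among the two-level systems of [6], they are those whose coupling vector has linearly independent real and imaginary parts. The other systems in [6] cannot be moved away from $I/2$ by any input, although many of them are controllable and observable.
2. Corollary 5.1(a) is a finite-level counterpart of the results for passive linear systems [2–4]. In contrast with those results, it places no passivity condition on the Hamiltonian.
3. The input states in (3.2) are in general nonclassical. The constant in $T=O(\log(1/\varepsilon))$ depends on the system, and we do not estimate its growth with $n$.

## 6 Examples

Let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices, and let $\sigma_\pm$ be the raising and lowering operators.

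**Scenario 1.** Consider an Ising chain of $N$ spins in which only the first spin decays:
$$H=\sum_{j<N}J_j\sigma_3^{(j)}\sigma_3^{(j+1)}+\sum_jh_j\sigma_1^{(j)},\qquad L=\sigma_-^{(1)},$$
with all $J_j$ and $h_j$ real and nonzero. With vacuum input there is no pure stationary state. Such a state would lie in $\mathrm{Ker}(L)$ and be an eigenvector of $H$, which the term $h_1\sigma_1^{(1)}$ prevents.

The algebra generated by $H,L,L^*$ contains all operators on the first spin. Suppose that it contains all operators on the first $j$ spins. Then it contains $\sigma_3^{(j+1)}$, which multiplies $J_j\sigma_3^{(j)}$ in $H$. It also contains $[H,\sigma_3^{(j+1)}]$, a nonzero multiple of $\sigma_2^{(j+1)}$. By induction the chain is controllable. By Corollary 5.1(a), any $N$-qubit state can be swapped into the chain through the field of the first spin.

**Scenario 2.** Let a dephasing qubit and a decaying qubit share one field:
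$$L=\sigma_3\otimes I+I\otimes\sigma_-,\qquad H=\sigma_1\otimes I+\frac{\chi}{2\imath}\,\sigma_3\otimes(\sigma_+-\sigma_-),\qquad\chi\in\mathbb R.$$
The Lie algebra generated by $L$ and $L^*$ contains $I\otimes\mathfrak{sl}_2$ and $z=\sigma_3\otimes I$. Together with $H$ these generate $M_4$. So the system is controllable for every $\chi$, and $\mu\neq0$.

For $\chi=\pm1$ it is a cascade of the two qubits, in one order or the other, and the dephasing qubit is a unital stage. By Lemma 3.2 it is not a perfect memory. Hence the hypothesis of Theorem 5.1 cannot be omitted, and Corollary 5.1(d) fails for $n=4$.

For any $\chi$, the element $z$ annihilates $r_0$, so $[z,H]\in\mathfrak k$ by Lemma 5.1. Thus $\mathfrak k$ contains both local copies of $\mathfrak{sl}_2$, and Theorem 5.2 applies. If the system is not a perfect memory, it has two stages because $\mu\ne0$. Then $\mathfrak k$ is the sum of the two local copies, and the stages are the two qubits. Comparison with (3.3) gives $\chi=\pm1$. The system is therefore a perfect memory exactly when $\chi\ne\pm1$.

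## 7 Conclusion

For couplings without a unital part, and in particular for decay couplings, the Kalman rank condition of the bilinear model holds exactly when arbitrary quantum states can be exchanged with the fields in open loop. For all other couplings, Theorem 3.1 decides the question by a finite computation. We have proved the decomposition into a cascade of perfect memories and unital systems only when the symmetry algebra acts irreducibly. Whether every controllable system has such a decomposition is left open.

## Appendix A

**Proof of Theorem 3.1.** For $u,v\in\mathbb C^m$ put
$$\mathcal A_{u,v}=\mathcal A+\sum_k(v_k\,\mathrm{ad}_{L_k^*}-\bar u_k\,\mathrm{ad}_{L_k}).$$
Let $e(u)$ be the normalized coherent vector with amplitude $u(\cdot)$. The quantum Itô formula [16] gives
$$\langle e(u)|j_t(Y)|e(v)\rangle=\langle e(u),e(v)\rangle\,\Psi_t(Y),\qquad\dot\Psi_t=\Psi_t\mathcal A_{u(t),v(t)},\quad\Psi_0=\mathrm{id}.$$
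Each $\Psi_t$ preserves $E_*$, and the coherent vectors are total. So for $Y\in E_*$ the partial trace of $j_t(Y)$ over the system vanishes, and $Y$ has mean zero in every state reached from $I/n$. Hence (ii) and (iii) each imply (iv).

Conversely, let $Y$ have mean zero in all the states in (iii). Differentiation with respect to the durations of the constant pieces shows that every product of maps $\mathcal A_{u,u}$, including the empty product, sends $Y$ to a traceless matrix. So $Y\in E_*$, and (iv) implies (iii). Clearly (i) implies (ii).

It remains to derive (i) from (iv). The traceless part of the commutant of $H,L_k,L_k^*$ is invariant, so it vanishes. The system is therefore controllable.

*Step 1: a self-adjoint invariant subspace $E$ with $I\notin E$ is zero.* Write $I=Y+Z$ with $Y\in E$ and $Z\in E^\perp$. Both matrices are Hermitian. Since $\mathrm{ad}_{L_k}$ and $\mathrm{ad}_{L_k^*}$ preserve both $E$ and $E^\perp$, they annihilate $Y$ and $Z$. Therefore
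$$\mathcal AY=-\imath[H,Z]\in E,\qquad\mathcal A^\dagger Z=-\imath[H,Z]+\mu Z\in E^\perp .$$
As $\mu Z$ commutes with $Z$, it is orthogonal to $[H,Z]$. Orthogonality of the two displayed matrices then gives $[H,Z]=0$. So $Z$ and $Y$ are scalars, and $Y=0$. Thus $E$ is traceless, and $E\subset E_*=0$.

*Step 2: a faithful stationary state.* Let $\mathcal U\subset\mathbb C^m$ consist of $0$, the standard basis vectors, and their multiples by $\imath$. Choose $\tau>0$ so small that $\mathcal A_{u,u}$ is a polynomial in $\Phi_u=\exp(\tau\mathcal A_{u,u})$ for every $u\in\mathcal U$. Then any subspace preserved by all the $\Phi_u$ is invariant.

Let $\Phi$ be the average of the $\Phi_u$. Let $\rho$ be a density matrix with $\Phi^\dagger\rho=\rho$, and let $P$ be its support projection. By positivity, each $\Phi_u^\dagger$ preserves $PM_nP$. Hence so do $\mathcal A^\dagger$, $\mathrm{ad}_{L_k}$ and $\mathrm{ad}_{L_k^*}$. This gives $[L_k,P]=P[L_k,P]P=0$. Then $\mathcal A^\dagger P=-\imath[H,P]+\mu P$ gives $[H,P]=0$ in the same way. So $P=I$.

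*Step 3: contraction.* Write $\rho(Y)=\mathrm{tr}(\rho Y)$ and $q(Y)=\rho(Y^*Y)-|\rho(Y)|^2$. The form $q$ is positive definite on $M_n/\mathbb CI$. For an orthonormal basis $\xi_b$ of $\mathcal F_\tau$, define
$$K_{u,b}(Y)=|\mathcal U|^{-1/2}\langle\xi_b|j_\tau(Y)|e(u)\rangle .$$
These maps send scalars to scalars, their span contains each $\Phi_u$, and $\sum_{u,b}K_{u,b}(Y)^*K_{u,b}(Y)=\Phi(Y^*Y)$.

Let $K_w$ denote a product of $|w|$ such maps, and put $q_N(Y)=\sum_{|w|=N}q(K_wY)$. This is also a form on $M_n/\mathbb CI$. If $\rho(Y)=0$, then
$$q_N(Y)=q(Y)-\sum_{|w|=N}|\rho(K_wY)|^2.\tag{A.1}$$

Since $\rho=\rho\circ\Phi$, the spaces $\{Y:\rho(K_wY)=0\text{ whenever }|w|=N\}$ decrease with $N$. Their intersection $E$ is invariant and is annihilated by $\rho$. Step 1, applied to $E+\{Y^*:Y\in E\}$, gives $E=0$. So one of these spaces, say the one with $N=N_0$, is already zero. By (A.1), $q_{N_0}\le\vartheta q$ for some $\vartheta\in(0,1)$, and therefore $q_{pN_0}\le\vartheta^pq$.

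*Step 4: the swap.* Let $N=pN_0$ and $T=N\tau$. By the cocycle property of $U_t$, the number $q_N(Y)$ is the average over the piecewise constant amplitudes $u\in\mathcal U^N$ of
$$\sum_\xi q\big(\langle\xi|j_T(Y)|e(u)\rangle\big),$$
where $\xi$ runs over the product basis of $\mathcal F_T$. Sum this expression over an orthonormal basis of matrices $Y$, and choose $e=e(u)$ for which the result is at most its average. Put
$$\eta(Y)=\sum_\xi\rho\big(\langle\xi|j_T(Y)|e\rangle\big)\,\xi .$$
Since $\rho>0$, there is a constant $C$, independent of $p$, such that
$$\|j_T(Y)(\psi\otimes e)-\psi\otimes\eta(Y)\|\le\varepsilon':=C\vartheta^{p/2}$$
whenever $\|\psi\|=1$ and $\mathrm{tr}(Y^*Y)\le1$.

For a unit vector $\zeta\in\mathbb C^n$, define $V_1\phi=\eta(|\phi\rangle\langle\zeta|)$ and $V_2\psi=(\langle\zeta|\otimes I)U_T(\psi\otimes e)$. Applying $U_T$ inside the last estimate gives
$$\|\phi\otimes V_2\psi-U_T(\psi\otimes V_1\phi)\|\le\varepsilon'$$
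for unit $\psi$ and $\phi$. Fix a unit vector $\psi_0$, and choose $\zeta$ so that $a=\|V_2\psi_0\|\ge n^{-1/2}$. All singular values of $V_1$ are then within $\varepsilon'$ of $a$, and those of $V_2$ are within $2\varepsilon'$ of $a$. For large $p$, the isometries in the polar decompositions of $V_1$ and $V_2$ satisfy (3.2) with $\varepsilon=4\sqrt n\,\varepsilon'$. This proves (i) and the bound on $T$. ∎

## Appendix B

**Proof of Theorem 5.2.** Let $\mathfrak s_j$ be the simple ideals of $\mathfrak k$. By irreducibility we may identify $\mathbb C^n$ unitarily with $\bigotimes_j\mathcal H_j$, where $\mathfrak s_j$ acts irreducibly on $\mathcal H_j$ and $\dim\mathcal H_j\ge2$.

We shall use the following standard fact twice. If $v\in\mathcal H_j$ is a highest weight vector, then $|v\rangle\langle v|$ generates $\mathrm{End}(\mathcal H_j)$ under $\mathrm{ad}\,\mathfrak s_j$. Indeed, it is the tensor product of a highest and a lowest weight vector.

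Call $j\ne l$ *adjacent* if $\mathfrak s_j\wedge\mathfrak s_l\subset\mathfrak r$.

*Step 1: for adjacent $j,l$ there is a constant $\kappa_{jl}=-\kappa_{lj}$ such that*
$$\imath H_{x\wedge y}=\kappa_{jl}\,xy,\qquad x\in\mathfrak s_j,\ y\in\mathfrak s_l.\tag{B.1}$$

Fix a Hermitian $y\in\mathfrak s_l$, and put $Z_x=\imath H_{x\wedge y}+xy$. By Lemma 5.1, the map $Z$ is $\mathfrak s_j$-equivariant, $Z_{x^*}=Z_x^*$, and $[y,Z_x]=0$. Subtracting $\mathrm{ad}_x\mathrm{ad}_y$ from $\imath\,\mathrm{ad}_{H_{x\wedge y}}+\mathcal D_{x\wedge y}$ shows that
$$\mathcal T_x(Y)=[Z_x,Y]-2x[y,Y]$$
preserves $E_*$. Moreover,
$$[\mathcal T_x,\mathcal T_{x'}](Y)=\big[[Z_x,Z_{x'}],Y\big]-4Z_{[x,x']}[y,Y]+4[x,x']\,[y,[y,Y]].$$
So the equivariant map $x\wedge x'\mapsto[Z_x,Z_{x'}]$ sends $\mathrm{Ker}(\beta)\subset\Lambda^2\mathfrak s_j$ into $\mathfrak k$. The Casimir element of $\mathfrak s_j$ equals $2$ on $\mathrm{Ker}(\beta)$ by Lemma 2.1, while its eigenvalues on $\mathfrak k$ lie in $\{0,1\}$. The map therefore vanishes on $\mathrm{Ker}(\beta)$. Hence
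$$[Z_x,Z_{x'}]=Z'_{[x,x']}$$
for an equivariant map $Z'$. This is the classical limit of one of Drinfeld's relations [22].

In the rest of this step, the notation of Section 2 refers to $\mathfrak s_j$. From $Z'_{t_a}=\sum_b[Z_{t_b},Z_{[t_b,t_a]}]$, equivariance and cyclicity of the trace, the operator
$$\Theta=\sum_a\big(t_aZ'_{t_a}-Z_{t_a}^2\big)$$
has trace zero. It commutes with $\mathfrak s_j$. So it also has trace zero on the highest weight space $\mathcal V=v\otimes\bigotimes_{i\ne j}\mathcal H_i$.

For the simple roots $\alpha_i$, put $h_i=[e_{\alpha_i},e_{-\alpha_i}]$, and let $\omega_i$ be the dual basis of $\mathfrak t^*$. Then $(\omega_i,\omega_{i'})>0$ for all $i,i'$, since $\mathfrak s_j$ is simple. Write the highest weight as $\lambda=\sum\lambda_i\omega_i$, with $\lambda_i\geq0$.

The weight space of $\lambda-\alpha_i$ is $e_{-\alpha_i}\mathcal V$. So $Z_{e_{-\alpha_i}}=e_{-\alpha_i}p_i$ on $\mathcal V$ for an operator $p_i$ on $\mathcal V$, which we take to be zero if $\lambda_i=0$. The operators $e_\alpha$, $Z_{e_\alpha}$ and $Z'_{e_\alpha}$ with $\alpha>0$ annihilate $\mathcal V$. It follows that, on $\mathcal V$,
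$$Z_{h_i}=\lambda_ip_i,\qquad p_i^*=p_i,\qquad Z'_{h_i}=\lambda_ip_i^2 .$$
Also $e_\alpha Z'_{e_{-\alpha}}$ and $Z_{e_\alpha}Z_{e_{-\alpha}}$ both equal $Z'_{[e_\alpha,e_{-\alpha}]}$ on $\mathcal V$, so the root terms in $\Theta$ cancel there. Thus
$$0=\mathrm{tr}(\Theta|_{\mathcal V})=\tfrac12\sum_{i,i'}\lambda_i\lambda_{i'}(\omega_i,\omega_{i'})\,\mathrm{tr}\big((p_i-p_{i'})^2\big).$$
So all the $p_i$ with $\lambda_i\ne0$ equal one operator $p$.

The compression of $Z_x-x\otimes p$ to $\mathcal V$ now vanishes for every $x\in\mathfrak s_j$. By equivariance and the fact stated at the start, $Z_x=x\otimes p$. Hence $H_{x\wedge y}$ is $x$ times an operator that depends only on $y$. By symmetry it is also $y$ times an operator that depends only on $x$. It commutes with the remaining ideals, and (B.1) follows.

*Step 2: the cascade.* Draw an arrow $j\to l$ if $j,l$ are adjacent and $\kappa_{jl}\ne1$. Write $L_k=\sum_jL_k^j$ with $L_k^j\in\mathfrak s_j$. By Lemma 2.2, the components of $r_0$ in $\Lambda^2\mathfrak s_j$ and in $\mathfrak s_j\wedge\mathfrak s_l$ belong to $\mathfrak r$. By Lemma 5.1, $H$ is therefore a sum of terms on single factors and of the terms $H_{r_{jl}}$, one for each pair, where
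$$r_{jl}=\tfrac12\sum_k\big(L_k^{j*}\wedge L_k^l-L_k^j\wedge L_k^{l*}\big).$$
If there is no arrow $l\to j$, then $r_{jl}=0$ or $\kappa_{jl}=-1$. In both cases
$$H_{r_{jl}}=\frac1{2\imath}\sum_k\big(L_k^{l*}L_k^j-L_k^{j*}L_k^l\big).$$
Take the strongly connected components of the graph as stages, ordered so that no arrow points to an earlier stage. The system then has the form (3.3).

*Step 3: changing supports.* Let $\Pi_l$ be the projection onto the traceless matrices in factor $l$. It is a polynomial in the Casimir operator of $\mathrm{ad}\,\mathfrak s_l$, so it preserves $E_*$. Thus $E_*=\bigoplus_JE_J$, where the elements of $E_J$ are traceless in each factor in $J$ and are the identity in the others. Note that $E_\emptyset=0$. We prove two rules.

(R1) *If $j\to l$, $l\in J$ and $E_J\ne0$, then $E_{J\cup\{j\}}$ and $E_{J\setminus\{j\}}$ are both nonzero.*

By (B.1),
$$(\imath\,\mathrm{ad}_{H_{x\wedge y}}+\mathcal D_{x\wedge y})(Y)=\tfrac{\kappa_{jl}-1}2\{x,[y,Y]\}+\tfrac{\kappa_{jl}+1}2\{y,[x,Y]\}.$$
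Take $x=h$ in the Cartan subalgebra of $\mathfrak s_j$, and apply this map after the projection $P_0$ onto weight zero in factor $j$. The second term disappears, so $hP_0\otimes\mathrm{ad}_y$ preserves $E_*$. Here $hP_0$ denotes $Y\mapsto hP_0(Y)$. The Casimir operator of $\mathrm{ad}\,\mathfrak s_l$ is invertible on the range of $\Pi_l$, so $hP_0\otimes\Pi_l$ also preserves $E_*$.

Hence $\Psi\otimes\Pi_l$ preserves $E_*$ for every $\Psi$ in the unital algebra generated by $\mathrm{ad}\,\mathfrak s_j$ and the maps $hP_0$. This algebra is closed under adjoints and contains the projection onto $\mathbb CI$. The vector $I$ is cyclic for it, because $|v\rangle\langle v|$ is a polynomial in the elements $h$. So it contains every linear map on $\mathrm{End}(\mathcal H_j)$. Suitable rank-one maps $\Psi$ give (R1).

(R2) *If $\mu$ has a nonzero component in $\mathfrak s_l$, $l\in J$ and $E_J\ne0$, then $E_{J\setminus\{l\}}\ne0$.*

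By Lemma 5.1(c), $\delta(\mathfrak s_l)\subset\mathfrak r$. Choose a Hermitian $h$ in the Cartan subalgebra of $\mathfrak s_l$ on which all its positive roots are positive. The maps $\mathrm{ad}\,\mathfrak s_l$ and $\imath\,\mathrm{ad}_{H_{\delta(h)}}+\mathcal D_{\delta(h)}$ act on factor $l$ alone. By Theorem 4.1, the only minimal submodule of $\mathrm{End}(\mathcal H_l)$ for these maps is $\mathbb CI$. The space $E_J\oplus E_{J\setminus\{l\}}$ is a nonzero submodule of a direct sum of copies of $\mathrm{End}(\mathcal H_l)$. Any minimal submodule of it lies in the sum of the copies of $\mathbb CI$, which gives (R2).

*Step 4: conclusion.* Let $\Sigma$ be a stage that is not unital. Then $\mu$ has a nonzero component in $\mathfrak s_l$ for some $l\in\Sigma$. Suppose that $E_J\ne0$ and that $J$ meets $\Sigma$. By strong connectivity and (R1), we can add all of $\Sigma$ to $J$. By (R1) again, we can remove the vertices of $\Sigma\setminus\{l\}$ in order of decreasing directed distance to $l$. Finally (R2) removes $l$. Therefore, for every $J$,
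$$E_J\ne0\quad\Longrightarrow\quad E_{J\setminus\Sigma}\ne0.\tag{B.2}$$

If $\Sigma$ were not a perfect memory, Theorem 3.1 and Lemma 3.2 would give $E_J\ne0$ for some $J\subset\Sigma$. Then (B.2) would contradict $E_\emptyset=0$. So every stage is a perfect memory or unital.

If no stage is unital, repeated use of (B.2) shows that $E_*=0$. If some stage is unital, then $E_*\ne0$ by Lemma 3.2. Theorem 3.1 completes the proof. ∎
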